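\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\sgrad}{\widetilde{\nabla}}

\title{Random Projection as an Implicit Penalty: A Short Convergence Proof for Stochastic Gradient Methods with Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider stochastic subgradient methods that handle a large family of convex constraints by projecting onto a few sampled members. Wang, Chen, Liu and Gu analyzed three such methods by tracking two coupled error processes. We give a simpler proof of their results, based on one observation: each method obeys the textbook inequality of \emph{unconstrained} stochastic gradient descent for the objective plus $\gamma$ times the distance to the feasible set, for all $\gamma\ge0$ at once. Their error decomposition, almost sure convergence theorem and three rate bounds follow by choosing $\gamma$ and a reference point, with equal or better constants. Beyond elementary convexity and probability, the only outside result we use is the convergence of nonnegative supermartingales.
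\end{abstract}

\section{Introduction}

Consider a stochastic convex program with many constraints,
\begin{equation}\label{problem}
\text{minimize } F(x)=\E[f(x;v)]\qquad\text{subject to } x\in\cX=\cap_{i=1}^m\cX_i ,
\end{equation}
where $F:\Re^n\to\Re$ is convex, possibly nonsmooth, and each $\cX_i$ is closed and convex.

Without constraints, the analysis of stochastic gradient descent (SGD) rests on a single inequality. If the stepsize is $\alpha_k$ and the sample subgradients have second moment at most $B^2$, then
\begin{equation}\label{textbook}
\E[\|x_{k+1}-z\|^2\mid x_k]\le\|x_k-z\|^2-2\alpha_k\big(F(x_k)-F(z)\big)+B^2\alpha_k^2 .
\end{equation}
When $m$ is large, one may follow each gradient step by projections onto sampled constraints, as in Nedi\'c \cite{Ned11}. The iterates are then generally infeasible. The gap $F(x_k)-F(z)$ can be negative for an optimal $z$, so \eqref{textbook} no longer forces progress.

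Wang and Bertsekas \cite{WB16} treat this difficulty with a convergence theorem for two coupled processes. Wang, Chen, Liu and Gu \cite{WCLG15} take the same approach to three methods that sample several constraints per iteration. Their main result (Theorem 1) is a pair of recursions for the optimality and feasibility errors. It leads to almost sure convergence (Theorem 2) and to rates (Theorems 3--5). Their proof derives the two recursions separately, imports a distance comparison lemma and the coupled convergence theorem from Wang and Bertsekas, and uses two further lemmas on scalar sequences.

Other arguments are known for related methods. Lee and Nedi\'c \cite{LN13}, building on \cite{Ned11}, use one iterate relation with a free reference point, and apply the Robbins--Siegmund theorem first to feasibility and then to optimality. The most economical rate analysis we know is that of Nedi\'c and Necoara \cite{NN19}; see also Necoara and Singh \cite{NS22} and Chakraborty and Nedi\'c \cite{CN26}. It applies the projection inequality at two reference points, derives a contraction for the distance to $\cX$, inverts this contraction, and uses the result to offset the negative part of the gap. Tatarenko and Hacker \cite{TH26} first prove a feasibility rate and then insert it into the optimality recursion. All these arguments carry the squared distance to $\cX$ as a second error term.

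Our purpose is to show that the proof for unconstrained SGD already suffices, once it is applied to the right function. We make three contributions.
\begin{enumerate}[(i)]
\item We show that all three methods satisfy \eqref{textbook} at every $z\in\cX$ and for every $\gamma\ge0$, with $F$ and $B^2$ replaced by
\begin{equation}\label{penalty}
F_\gamma(x)=F(x)+\gamma\,\mathrm{dist}(x,\cX),\qquad K_\gamma=B^2+2\gamma B+\gamma^2/C .
\end{equation}
Here $C$ measures the efficiency of the constraint sampling. The proof (Lemma \ref{key}) bounds the quadratic gain of a projection from below by a tangent line.

\item We deduce Theorems 1--5 of \cite{WCLG15} from this inequality by the substitutions in Table \ref{tab}, keeping their numbering. The two recursions of Theorem 1 are two instances of it. For $\gamma\ge B$ the penalized gap is nonnegative, so almost sure convergence and the optimality rates need no feasibility recursion and no coupling.

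\item We supply a boundedness argument that Theorem 4 needs for the polyhedral method (Lemma \ref{diam}). It also lets us state Theorem 5 under hypotheses that strongly convex functions can satisfy.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Result & $z$ & $\gamma$ & Constant here & In \cite{WCLG15}\\
\hline
Theorem 1, optimality & $x^*$ & $C\dist(x_k)/\alpha_k$ & $3B^2$ & $5B^2$\\
Theorem 1, feasibility; Theorem 3 & $\Pi x_k$ & $C\dist(x_k)/\alpha_k$ & $1-C/2$ & $1-C/4$\\
Theorem 2 & $x^*$ & $2B$ & -- & --\\
Theorems 4 and 5 & $x^*$ & $B$ & $(3+1/C)B^2$ & $(5+2/C)B^2$\\
\hline
\end{tabular}
\caption{The choice of reference point and penalty parameter behind each result.}\label{tab}
\end{table}

The ingredients are classical. Exactness of the distance penalty is in Clarke \cite{Cla83}. Bertsekas \cite{Ber11} and Kundu, Bach and Bhattacharyya \cite{KBB18} design algorithms around such penalties, whereas our $\gamma$ appears only in the proof and may depend on the iterate. Moving a Lipschitz term from the intermediate point back to $x_k$ comes from the incremental subgradient analysis of Nedi\'c and Bertsekas \cite{NB01}. The reference point $\Pi x_k$ is used in \cite{LN13}, and the count that gives $C$ is that of \cite{WCLG15}. The passages from \eqref{textbook} to convergence and rates are the usual ones (for the former, see \cite{Ber11,CP15}), and we write them out. What we add is the reduction in (i).

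Section 2 recalls the algorithms. Section 3 proves the error decomposition and almost sure convergence, Section 4 proves the rates, and Section 5 concludes.

\paragraph{Notations} We write $x'y$ for the inner product and $\Pi_Y$ for the Euclidean projection onto a closed convex set $Y$. For $z\in Y$,
\begin{equation}\label{proj}
(y-\Pi_Yy)'(z-\Pi_Yy)\le0,\quad\text{equivalently}\quad
\|\Pi_Yy-z\|^2\le\|y-z\|^2-\|y-\Pi_Yy\|^2 .
\end{equation}
We abbreviate $\Pi=\Pi_\cX$ and $\dist(x)=\|x-\Pi x\|$. The function $\dist$ is convex and $1$-Lipschitz. The optimal value and optimal set of \eqref{problem} are $F^*$ and $\cX^*$.

\section{The Three Projection Algorithms}

Fix $x_0\in\Re^n$, stepsizes $\alpha_k>0$ and an integer $1\le M\le m$. Iteration $k$ draws a copy $v_{k+1}$ of $v$, and draws indices $\omega_1,\dots,\omega_M$ uniformly without replacement from $\{1,\dots,m\}$. The two draws are independent of each other and of the history $\F_k$. With $g$ denoting the sample subgradient, it computes
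\[
y_{k+1}=x_k-\alpha_kg(x_k,v_{k+1}),\qquad p_i=\Pi_{\cX_{\omega_i}}y_{k+1},\quad i=1,\dots,M .
\]
The methods of \cite{WCLG15} combine these points in three ways.
\begin{description}
\item[Algorithm 1 (averaging).] $x_{k+1}=\frac1M\sum_ip_i$.
\item[Algorithm 2 (max-set).] $x_{k+1}$ is a point $p_i$ farthest from $y_{k+1}$.
\item[Algorithm 3 (polyhedral set).] $x_{k+1}=\Pi_{\cP}y_{k+1}$, where
\[
\cP=\cap_{i=1}^MH_i,\qquad H_i=\{u:(y_{k+1}-p_i)'(u-p_i)\le0\}.
\]
\end{description}
By \eqref{proj}, each $H_i$ contains $\cX$. The point of $H_i$ nearest to $y_{k+1}$ is $p_i$.

\section{Penalized Convergence Process}

The following two assumptions are in force for the rest of the paper.

\begin{assumption}\label{basic}\leavevmode
\begin{enumerate}[(a)]
\item $F:\Re^n\to\Re$ is convex, the sets $\cX_i$ are closed and convex, and $\cX^*\ne\emptyset$.
\item $\sgrad F(x):=\E[g(x,v)]\in\partial F(x)$ for all $x$.
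\item For some $B>0$, we have $\E\|g(x,v)\|^2\le B^2$ for all $x$ in a set $S$ that contains $\cX$ and, almost surely, every $x_k$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Linear regularity]\label{reg}
For some $\eta\in(0,1]$ and all $x\in\Re^n$,
\[
\eta\,\dist^2(x)\le\max_{1\le i\le m}\|x-\Pi_{\cX_i}x\|^2 .
\]
\end{assumption}

In \cite{WCLG15}, $S=\Re^n$ and each $\cX_i$ is also assumed to have diameter at most $D$. We need the diameter bound only for Theorem 4. As in that paper,
\[
C=\eta/m\ \text{ for Algorithm 1},\qquad C=M\eta/m\ \text{ for Algorithms 2 and 3},
\]
so $0<C\le1$. Every result below applies to all three algorithms. We write $\E_k=\E[\,\cdot\mid\F_k]$.

\subsection{The Error Recursions and Almost Sure Convergence}

\begin{theo}[Error Decomposition]\label{t1}
For every $x^*\in\cX^*$ and $k\ge0$, almost surely,
\begin{align}
\E_k\|x_{k+1}-x^*\|^2
&\le\|x_k-x^*\|^2+3B^2\alpha_k^2-2\alpha_k\big(F(x_k)-F^*\big)-\frac C2\dist^2(x_k)\label{opt1}\\
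&\le\|x_k-x^*\|^2+\Big(3+\frac2C\Big)B^2\alpha_k^2-2\alpha_k\big(F(\Pi x_k)-F^*\big),\label{opt2}\\
\E_k\,\dist^2(x_{k+1})&\le\Big(1-\frac C2\Big)\dist^2(x_k)+\Big(5+\frac4C\Big)B^2\alpha_k^2 .\label{feas}
\end{align}
\end{theo}

Replacing each $3$ by $5$, and $1-C/2$ by $1-C/4$, gives the statement in \cite{WCLG15}.

\begin{theo}[Almost Sure Convergence]\label{t2}
If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then almost surely $x_k$ converges to a (random) point of $\cX^*$, and $\dist(x_k)\to0$.
\end{theo}

\subsection{Proofs of Theorems 1 and 2}

Recall $F_\gamma$ and $K_\gamma$ from \eqref{penalty}, and note that $F_\gamma=F$ on $\cX$.

\begin{lemma}[Implicit Penalty]\label{key}
For all $\F_k$-measurable $z\in\cX$ and $\gamma\ge0$, almost surely,
\[
\E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\big(F_\gamma(x_k)-F(z)\big)+K_\gamma\alpha_k^2 .
\]
\end{lemma}

\begin{proof}
Write $x=x_k$, $\alpha=\alpha_k$ and $y=y_{k+1}=x-\alpha g$. By \eqref{proj},
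\[
\|x_{k+1}-z\|^2\le\|y-z\|^2-e,\qquad
e=\begin{cases}\frac1M\sum_i\|y-p_i\|^2&\text{for Algorithm 1},\\[2pt]
\max_i\|y-p_i\|^2&\text{for Algorithms 2 and 3}.\end{cases}
\]
Here Algorithm 1 uses convexity of the squared norm, and Algorithm 3 uses $\cX\subset\cP\subset H_i$. Given $\F_k$ and $y$, fix a constraint set farthest from $y$. It is sampled with probability $M/m$, so $\E_ke\ge C\,\E_k\dist^2(y)$ by Assumption \ref{reg}. Bound the square by a tangent line, and use that $\dist$ is $1$-Lipschitz:
\[
C\dist^2(y)\ \ge\ 2\alpha\gamma\,\dist(y)-\alpha^2\gamma^2/C\ \ge\ 2\alpha\gamma\,\dist(x)-\alpha^2\big(2\gamma\|g\|+\gamma^2/C\big).
\]
Since $\E_k\|g\|\le B$, we get $\E_ke\ge2\alpha\gamma\,\dist(x)-\alpha^2(K_\gamma-B^2)$. Subtract this from
\[
\E_k\|y-z\|^2\le\|x-z\|^2-2\alpha\,\sgrad F(x)'(x-z)+B^2\alpha^2,
\]
and use $\sgrad F(x)'(x-z)\ge F(x)-F(z)$.
\end{proof}

Since $\|\sgrad F(\Pi x)\|\le B$, the subgradient inequality at $\Pi x$ shows that the penalty is exact:
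\begin{equation}\label{exact}
F_B(x)=F(x)+B\dist(x)\ge F(\Pi x)\ge F^*\qquad\text{for all }x\in\Re^n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $\delta=\dist(x_k)$ and $\beta=B\alpha_k$. Lemma \ref{key} with $\gamma=C\delta/\alpha_k$ reads
\begin{equation}\label{one}
\E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\big(F(x_k)-F(z)\big)+\beta^2+2C\beta\delta-C\delta^2 .
\end{equation}
We use $2u\delta\le\frac C2\delta^2+\frac2Cu^2$. Taking $z=x^*$ and $u=C\beta$ gives \eqref{opt1}, as $1+2C\le3$. Then \eqref{exact} and $u=\beta$ give \eqref{opt2}. Taking $z=\Pi x_k$ in \eqref{one} and using \eqref{exact} gives
\[
\E_k\,\dist^2(x_{k+1})\le(1-C)\delta^2+2(1+C)\beta\delta+\beta^2 .
\]
Now $u=(1+C)\beta$ gives \eqref{feas}, as $1+2(1+C)^2/C=5+2C+2/C\le5+4/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{exact}, the continuous function $h=F_{2B}-F^*$ satisfies $h\ge B\dist\ge0$, so it vanishes exactly on $\cX^*$. For $z\in\cX^*$, Lemma \ref{key} says that
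\[
V_k(z)=\|x_k-z\|^2+2\sum_{t<k}\alpha_th(x_t)+K_{2B}\sum_{t\ge k}\alpha_t^2
\]
is a nonnegative supermartingale. Such a process converges almost surely to a finite limit \cite[Chapter 11]{Wil91}. Fix an outcome on which this holds for all $z$ in a countable dense set $Z\subset\cX^*$. Then $\sum_t\alpha_th(x_t)<\infty$, and $\|x_k-z\|$ converges for each $z\in Z$.

Thus $\{x_k\}$ is bounded, and $\liminf h(x_k)=0$ because $\sum\alpha_k=\infty$. So $\{x_k\}$ has a limit point $\bar x\in\cX^*$. For $z\in Z$ we have $\lim\|x_k-z\|=\|\bar x-z\|$, whence $\limsup\|x_k-\bar x\|\le2\|\bar x-z\|$. Density gives $x_k\to\bar x$, and so $\dist(x_k)\to0$.
\end{proof}

\section{Rates of Convergence}

\subsection{Rate of the Feasibility Error}

\begin{theo}[Feasibility Error Bound]\label{t3}
Let $r=1-C/4$ and $N=(5+4/C)B^2$. If $\alpha_{k+1}^2\ge r\alpha_k^2$ for all $k\ge\bar k$, then for all $k\ge0$,
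\[
\E\,\dist^2(x_k)\le\frac{4N}C\alpha_k^2+Nr^{k-\bar k}\sum_{t<\bar k}\alpha_t^2+r^k\dist^2(x_0).
\]
\end{theo}

\begin{proof}
Let $q=1-C/2<r$. Iterating \eqref{feas} gives
$\E\,\dist^2(x_k)\le q^k\dist^2(x_0)+N\sum_{t<k}q^{k-1-t}\alpha_t^2$.
In the terms with $t<\bar k$ we have $q^{k-1-t}\le r^{k-\bar k}$. In the others we have $\alpha_t^2\le r^{t-k}\alpha_k^2$, and $\sum_{j\ge0}q^jr^{-j-1}=1/(r-q)=4/C$.
\end{proof}

\paragraph{Remark.} The leading coefficient in \cite{WCLG15} is $8N/C$. Stepsizes of order $k^{-1/2}$ and $k^{-1}$ give feasibility errors $\cO(1/k)$ and $\cO(1/k^2)$, respectively.

\subsection{Rate of the Optimality Error}

Fix $x^*\in\cX^*$, let $E_k=\E\|x_k-x^*\|^2$, and note that $K_B=(3+1/C)B^2$. Lemma \ref{key} with $\gamma=B$, together with \eqref{exact}, gives
\begin{equation}\label{sgd}
E_{k+1}+2\alpha_k\E[F(\Pi x_k)-F^*]\le E_k+K_B\alpha_k^2 .
\end{equation}
In particular, every $E_k$ is finite.

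\begin{theo}[Convex Objectives]\label{t4}
Suppose that each $\cX_i$ has diameter at most $D$, and that $\alpha_k=\alpha_0k^{-a}$ for $k\ge1$, where $a\in(0,1]$. Then for all $k\ge1$, the average $\widetilde x_k=\frac1k\sum_{t=1}^k\Pi x_t$ satisfies
\[
\E[F(\widetilde x_k)-F^*]\le\frac{D^2}{2\alpha_0}k^{a-1}+\frac{K_B\alpha_0}{2}\cdot
\begin{cases}k^{-a}/(1-a),&a<1,\\ (1+\log k)/k,&a=1.\end{cases}
\]
\end{theo}

The proof uses $E_k\le D^2$, which \cite{WCLG15} reads off from the diameter bound. For Algorithm 3 this needs an argument, because the new iterate need not be a convex combination of the points $p_i$.

\begin{lemma}\label{diam}
If each $\cX_i$ has diameter at most $D$, then $\|x_{k+1}-z\|\le D$ for all $z\in\cX$, whatever the value of $y_{k+1}$.
\end{lemma}

\begin{proof}
We have $\|p_i-z\|\le D$ for all $i$, which settles Algorithms 1 and 2. For Algorithm 3, move the origin to $x_{k+1}$ and write $y=y_{k+1}$. Then $0\in\cP$ gives $\|p_i\|^2\le y'p_i$, and \eqref{proj} gives $y'u\le0$ for all $u\in\cP$. If $y=0$, then $p_i=0=x_{k+1}$ and we are done.

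Otherwise choose $t\ge0$ such that $w=z+ty$ is orthogonal to $y$. As $w+\epsilon y\notin\cP$ for all $\epsilon>0$, some $i$ has $(y-p_i)'(w-p_i)\ge0$. For this $i$,
\[
p_i'z\le p_i'w\le\|p_i\|^2-y'p_i\le0 ,
\]
and therefore $\|z\|\le\|p_i-z\|\le D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Divide \eqref{sgd} by the stepsize and sum by parts. Since $1/\alpha_t$ increases and $0\le E_t\le D^2$ for $t\ge1$,
\begin{equation}\label{sum}
2\sum_{t=1}^k\E[F(\Pi x_t)-F^*]\le\sum_{t=1}^k\Big(\frac{E_t-E_{t+1}}{\alpha_t}+K_B\alpha_t\Big)\le\frac{D^2}{\alpha_k}+K_B\sum_{t=1}^k\alpha_t .
\end{equation}
Divide by $2k$ and use convexity of $F$. Finally, $\sum_{t=1}^kt^{-a}$ is at most $k^{1-a}/(1-a)$ if $a<1$, and at most $1+\log k$ if $a=1$.
\end{proof}

We call $F$ $\sigma$-strongly convex if $F-\frac\sigma2\|\cdot\|^2$ is convex, where $\sigma>0$.

\begin{theo}[Strongly Convex Objectives]\label{t5}
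If $F$ is $\sigma$-strongly convex and $\alpha_k=\frac1{2\sigma(k+1)}$, then for all $k\ge1$,
\[
\E\|x_k-x^*\|^2\le\frac{K_B}{4\sigma^2}\cdot\frac{1+\log k}k .
\]
\end{theo}

\begin{proof}
Take $z=x^*$ and $\gamma=B$ in Lemma \ref{key}. The subgradient inequality in the last line of its proof now gains the term $\frac\sigma2\|x_k-x^*\|^2$. Also, $F_B$ is $\sigma$-strongly convex and by \eqref{exact} is minimized over $\Re^n$ at $x^*$, so $F_B(x_k)-F^*\ge\frac\sigma2\|x_k-x^*\|^2$. Hence $E_{k+1}\le(1-2\sigma\alpha_k)E_k+K_B\alpha_k^2$, that is,
\[
(k+1)E_{k+1}\le kE_k+\frac{K_B}{4\sigma^2(k+1)} .
\]
Summing these inequalities proves the claim.
\end{proof}

\subsection{Comparison and Discussion}

Two statements in \cite{WCLG15} need interpretation, and we explain how our versions cover them.

Theorem 4 is printed there for $\frac1k\sum_{t=0}^k\Pi x_t$, whose weights do not sum to one. We dropped the term $t=0$. One may instead keep it and divide by $k+1$. Indeed, the subgradient inequality at $\Pi x_0$ gives
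\[
2\big(F(\Pi x_0)-F^*\big)\le2BD\le\frac{D^2}{k\alpha_k}+B^2k\alpha_k\le\frac{D^2}{k\alpha_k}+B^2\sum_{t=1}^k\alpha_t .
\]
Adding this to \eqref{sum} yields Theorem \ref{t4} for that average, with $(4+1/C)B^2$ in place of $K_B$. This is still below the original $(5+2/C)B^2$.

For Theorem 5, the definition of strong convexity is printed with $\sigma^2/2$, while the proof uses the usual modulus $\sigma$, as we do. Moreover, no strongly convex function has bounded subgradients on all of $\Re^n$. This is why Assumption \ref{basic}(c) allows a smaller set $S$. Under the diameter bound, Lemma \ref{diam} shows that $S=\{x_0\}\cup\{x:\|x-x^*\|\le D\}$ is admissible.

Finally, the constant $K_\gamma$ in Lemma \ref{key} cannot be lowered in general. Take $n=1$, $F(x)=Bx$, $g\equiv B$, $\cX_1=\{0\}$ and $\cX_i=\Re$ for $i\ge2$, so that $\eta=1$. Algorithms 2 and 3 return $0$ with probability $C=M/m$, and $y_{k+1}$ otherwise. At $x_k=\alpha_k(B+\gamma/C)$ and $z=0$, both sides of the lemma equal $(1-C)\alpha_k^2\gamma^2/C^2$.

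\section{Conclusion}

A gradient step followed by random multi-constraint projection satisfies the SGD inequality for every distance penalty $F_\gamma$. This one inequality contains both error recursions of \cite{WCLG15}. With an exact penalty it also reduces almost sure convergence and the optimality rates to the arguments for unconstrained SGD, in which constraint sampling enters only through the constant $K_\gamma$.

\end{document}
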